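# No Computable Bound on the Order of the Best Nonnegative Impulse Response, Even for Inputs Close to a Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finesso and Spreij fit a nonnegative impulse response to input/output data by minimizing an I-divergence, and allow the response to be as long as the observation horizon. We ask how much of this length the minimizer uses as the horizon grows. For every counter machine we construct one input, arbitrarily close to the unit step, and a sequence of stable rational systems of bounded degree. Their impulse responses have both signs but are arbitrarily close to that of the identity, and their outputs are positive. If the machine halts on the argument $\nu$, then for all large horizons the best nonnegative approximation of the $\nu$-th system has the same order, an affine function of $\nu$ and the halting time. Otherwise the order tends to infinity. Hence it is undecidable whether the order stays bounded, and when it does it admits no computable bound. It is also undecidable whether the limiting approximations have a finite dimensional realization.

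## I. Introduction

A finite impulse response model requires a choice of order. In the nonparametric approach of Finesso and Spreij [1] this choice is left to the data. Given nonnegative inputs and outputs on $\{0,\dots,N\}$, they minimize the I-divergence over all nonnegative impulse responses of length $N+1$. They give a condition for uniqueness, prove convergence of an alternating minimization algorithm related to that of [2], and observe that the minimizer typically has vanishing coefficients. In the sequel [3] the order is fixed in advance.

The sign constraint can select an order by itself. For a step input and an output with enough overshoot, the last nonzero coefficient of the minimizer stays at a fixed lag as $N\to\infty$ (Example II.2). One would like to complete the results of [1] with a test for this behavior and a bound on the lag, at least for noiseless data from a finite dimensional system. The purpose of this paper is to show that no algorithm provides either. This holds for a single experiment, a fixed input arbitrarily close to the step, and systems of bounded degree arbitrarily close to the identity.

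Earlier complexity results for positive systems concern exact models. Deciding whether a rational impulse response is nonnegative is the Positivity Problem for linear recurrences, known to be decidable up to order five [4]. Deciding whether it has a positive realization [5] of prescribed dimension is complete for the existential theory of the reals [6]. In constrained control, reachability with a convex polytope of controls is at least as hard as Positivity, and it is undecidable for certain nonconvex control sets [7]. Closer to our result are the undecidability of stability for saturated linear systems [8] and for linear model predictive control [9]. There the computation is performed by a recursion running forward in time. Here it must be performed by the minimizer of one strictly convex criterion, in which later samples act on earlier coefficients.

We borrow two ideas. The simulation of machines by piecewise linear gates is classical [8], [10]. That heavy discounting lets the solution of a convex problem follow prescribed dynamics goes back to Boldrin and Montrucchio [11], who design the criterion for this purpose. Our criterion is given and undiscounted, and decaying amplitudes take the place of the discount. The main work is to build counters in which the influence of the future does not accumulate, and to make halting annihilate the whole tail of the minimizer.

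The paper is organized as follows. Section II states the problem and the main result. Section III simulates a machine by a network of gates. Section IV encodes the network in the data. Section V solves a relaxed problem with fewer sign constraints. Section VI restores the constraints and finds the minimizers for large horizons.

## II. Problem statement and preliminary results

Sequences are indexed by $\{0,1,\dots\}$, vanish at negative indices, and are identified with their generating functions in $z$. Finite vectors are extended by zeros, and $*$ denotes convolution. The *order* of $h$ is $\operatorname{ord}h=\sup\{k:h_k\ne0\}$. A sequence has a finite dimensional linear realization if and only if it is a rational function.

**Problem II.1.** Given strictly positive sequences $u,y$ and a horizon $N$, minimize over $h\in\mathbb R_+^{N+1}$
$$F_N(h)=\sum_{i=0}^N\Big(y_i\log\frac{y_i}{\mu_i}-y_i+\mu_i\Big),\qquad \mu=u*h .$$

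This is the problem of [1] for one experiment. By [1, Section II] it has a unique solution $\hat h^N$. The gradient of $F_N$ is
$$g_k=\sum_{i=k}^Nu_{i-k}r_i,\qquad r_i=1-y_i/\mu_i,\tag{2.1}$$
and $\hat h^N$ is characterized by the Kuhn–Tucker conditions $h_k\ge0$, $g_k\ge0$, $h_kg_k=0$.

Let $\Pi$ be isotonic regression, the Euclidean projection of $\mathbb R^{N+1}$ onto the nondecreasing vectors [12]. A nondecreasing $X$ equals $\Pi f$ if and only if
$$\sum_{i=k}^N(X_i-f_i)\ge0\ \text{ for all }k,\quad\text{with equality if }k=0\text{ or }X_k>X_{k-1}.\tag{2.2}$$
The map $\Pi$ preserves sums and the coordinatewise order. It is therefore nonexpansive in $\ell^1$ [13], as one sees by summing $(\Pi f-\Pi f')_+\le\Pi\max(f,f')-\Pi f'$.

**Example II.2.** Let $u_i\equiv1$ and let $y_i\to1$ exponentially fast. By (2.1) and (2.2), the partial sums of $\hat h^N$ are $\Pi y$. Put $R_k=\sum_{i\ge k}(y_i-1)$. The last constant stretch of $\Pi y$ starts at the least $k$ that maximizes $(R_k-R_{N+1})/(N+1-k)$. If some $R_k$ is positive, it follows that for all large $N$ the order of $\hat h^N$ is the largest maximizer of $R_k$.

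A *counter machine* has finitely many states and finitely many counters holding nonnegative integers. In state $s$ it adds $\operatorname{inc}(s)\in\{-1,0,1\}$ to the counter $\operatorname{cnt}(s)$. If the result is $-1$ (an *underflow*), the counter is set to $0$ and the *flag* is $1$. Otherwise the flag is $0$. The new state is $\operatorname{next}(s,\text{flag})$. The halting state $s_*$ has increment $0$ and is its own successor.

On the argument $\nu\ge1$ the machine starts in a state $s_0$, with $\nu$ in the first counter and $0$ in the others. We write $s_t$ for the state at step $t$ and $T(\nu)=\inf\{t:s_t=s_*\}$.

**Theorem II.3.** *Let a counter machine and $\varepsilon\in(0,1)$ be given. There exist an input $u$, real impulse responses $\bar h=\bar h^\nu$ for $\nu\ge1$, and positive integers $P,P',P''$, such that the following holds for the data $u$ and $y=u*\bar h$.*

*(a) Both $u$ and $\bar h$ are rational functions with rational coefficients. The function $\bar h$ is computable from $\nu$, and its degree is bounded independently of $\nu$. Moreover*
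$$|u_i-1|\le\varepsilon,\qquad|y_i-1|\le\varepsilon2^{-i},\qquad|\bar h_0-1|+\sum_{k\ge1}|\bar h_k|\le\varepsilon .$$

*(b) If $T(\nu)<\infty$, then for all sufficiently large $N$*
$$\operatorname{ord}\hat h^N=P\nu+P'\,T(\nu)+P''.$$

*(c) If $T(\nu)=\infty$, then $\hat h^N$ converges in $\ell^1$ to a sequence of infinite order. If in addition $(s_t)$ is not eventually periodic, the limit is not rational.*

The proof occupies Sections III–VI.

**Corollary II.4.** *For every $\varepsilon\in(0,1)$ there are data as in (a) with the following properties.*

1. *No algorithm decides, given $\nu$, whether $\sup_N\operatorname{ord}\hat h^N<\infty$.*
2. *No computable function of $\nu$ bounds $\lim_N\operatorname{ord}\hat h^N$ whenever this limit is finite.*
3. *No algorithm decides, given $\nu$, whether the coordinatewise limit points of $(\hat h^N)$ have a finite dimensional realization.*

**Proof.** By [14] there is a machine for which $\{\nu:T(\nu)<\infty\}$ is not recursive. Give it two new counters. Between any two of its steps, insert a routine that increments the first new counter, moves its content to the second, and moves it back. Halting is unaffected. In an infinite run the original states now recur with unbounded gaps, so $(s_t)$ is not eventually periodic.

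Apply the theorem to this machine. Limit points exist, because the Kuhn–Tucker conditions give $\sum_{i\le N}\mu_i=\sum_{i\le N}y_i$, which bounds each coordinate. The properties in 1 and 3 are both equivalent to $T(\nu)<\infty$. A bound as in 2 would bound the halting time and so decide halting. ∎

**Remark II.5.** These statements concern the exact minimizer. The coefficients at large lags are very small, and no obstruction to approximate minimization is claimed. Nor do we claim undecidability for the exact step input.

## III. Simulation of counter machines

Fix a machine. We define a network that operates in rounds $t=0,1,\dots$. A round consists of $q\ge8$ gates, listed below in order of evaluation, where $s$ ranges over states and $c$ over counters. Each gate has an affine *argument*. The symbol of a gate also denotes its value, and a superscript indicates the round when needed.

| Gate | Argument |
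|---|---|
| $\mathsf A_s$ | $1-2\sum_{\operatorname{next}(s',\varphi)=s}\mathsf E^{t-1}_{s',\varphi}$ |
| $\mathsf D_s$ | $1-2\mathsf A_s$ |
| $\mathsf G_c$ | $2+\mathsf C_c^{t-1}+\sum_{\operatorname{cnt}(s)=c}\operatorname{inc}(s)\mathsf D_s$ |
| $\mathsf V_c$ | $2\mathsf G_c$ |
| $\mathsf V'_c$ | $2\mathsf G_c-3$ |
| $\mathsf C_c$ | $\mathsf G_c-2$ |
| $\mathsf E_{s,0}$ | $1-2\mathsf A_s-2\Phi_{\operatorname{cnt}(s)}$ |
| $\mathsf E_{s,1}$ | $-1-2\mathsf A_s+2\Phi_{\operatorname{cnt}(s)}$ |

Here $\Phi_c=3-\mathsf V_c+\mathsf V'_c$. In round $0$ we take $\mathsf E^{-1}=0$, let $\mathsf C_c^{-1}$ be the initial content of counter $c$, and replace the argument of $\mathsf A_{s_0}$ by $-1$. The gate $\mathsf A_s$ will vanish in state $s$, the gate $\mathsf C_c$ will hold a counter, and $\Phi_c$ will signal its underflow.

Number the gates consecutively by $n\ge0$, and call their values $x_n$. The arguments have the form
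$$\pi_n=o_n+\sum_lW_{nl}x_l .$$
The weights satisfy $W_{n+q,l+q}=W_{nl}$ and vanish unless $0<n-l<q$. The offsets $o_n$ are $q$-periodic from round $1$ on, and $\nu$ enters only one offset of round $0$.

The *run with errors* $(e_n)$ is defined recursively by
$$x_n=(\pi_n+e_n)_+.\tag{3.1}$$
For any sequence $x$ we call $\xi_n=x_n-\pi_n$ its residuals.

**Lemma III.1.** *There is a constant $L$, depending only on the machine, such that every run with all $|e_n|\le1$ satisfies $|\xi_n|\le L$ and $x_n\le L(\nu+t)$ in round $t$.*

**Proof.** The gates $\mathsf A_s,\mathsf D_s$ lie in $[0,2]$, and $|\mathsf V_c-\mathsf V_c'|\le5$. Hence $\Phi_c$ and the gates $\mathsf E$ are bounded, and all arguments are bounded below. If $x_n>0$ then $\xi_n=e_n$. Otherwise $\xi_n=-\pi_n\ge-1$. This bounds the residuals. Finally $\mathsf C_c$ increases by a bounded amount per round, and $\mathsf G_c,\mathsf V_c,\mathsf V_c'$ are at most a constant plus $2\mathsf C_c^{t-1}$. ∎

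Arbitrary small errors would eventually corrupt a counter. The errors produced by minimization have a special form that prevents this.

**Lemma III.2.** *Consider a run with all $|e_n|\le1$ whose errors satisfy*
$$\delta_ne_n=\sum_{l>n}\kappa^{2(l-n)}W_{ln}\delta_l\xi_l+\alpha_n,\qquad\delta_n\in[\tfrac12,1].\tag{3.2}$$
*Suppose that $\kappa>0$ and $\sum_n|\alpha_n|$ are smaller than a suitable constant depending only on the machine. Then in every round $t$ we have $\mathsf A_s\ge3/4$ for $s\ne s_t$, while $\pi_n+e_n<0$ at the gate $\mathsf A_{s_t}$.*

**Proof.** Put $\eta=1/100$. By Lemma III.1 and (3.2) we may assume $|e_n|\le\eta$ for all $n$.

*Step 1: errors do not accumulate.* Fix a counter $c$ and a maximal interval $I$ of rounds in which $\mathsf C_c>0$. Let $\mathcal N$ consist of the following gates in those rounds: $\mathsf G_c$, $\mathsf C_c$, and the positive $\mathsf D_s$ with $\operatorname{cnt}(s)=c$. We claim that
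$$\sum_{n\in\mathcal N}|e_n|\le\eta.\tag{3.3}$$

Put $p_n=\kappa^{2n}\delta_n\xi_n$ and $\tilde\alpha_n=\kappa^{2n}\alpha_n$. At a positive gate $\xi_n=e_n$, so
$$p_n=\sum_lW_{ln}p_l+\tilde\alpha_n.$$
For $t\in I$ we have $\mathsf G_c>2-\eta$, so $\mathsf G_c,\mathsf V_c,\mathsf V'_c$ are positive. The gates $\mathsf V_c$ and $\mathsf V_c'$ have opposite outgoing weights. Dropping the index $c$, we obtain
$$\begin{aligned}
p(\mathsf V^t)+p(\mathsf V'^t)&=\tilde\alpha(\mathsf V^t)+\tilde\alpha(\mathsf V'^t),\\
p(\mathsf G^t)&=2p(\mathsf V^t)+2p(\mathsf V'^t)+p(\mathsf C^t)+\tilde\alpha(\mathsf G^t),\\
p(\mathsf C^t)&=p(\mathsf G^{t+1})+\tilde\alpha(\mathsf C^t),\\
p(\mathsf D_s^t)&=\operatorname{inc}(s)\,p(\mathsf G^t)+\tilde\alpha(\mathsf D_s^t)\qquad(\mathsf D_s^t\in\mathcal N).
\end{aligned}$$

Let $n'$ be the number of the gate $\mathsf G_c$ in the first round after $I$. Iterating these identities gives $|p_n|\le|p_{n'}|+2\sum_{l\ge n}|\tilde\alpha_l|$ for $n\in\mathcal N$. If $I$ is infinite the term $p_{n'}$ is absent, since $p_l\to0$. Thus
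$$|e_n|\le2L\kappa^{2(n'-n)}+4\sum_{l\ge n}\kappa^{2(l-n)}|\alpha_l| .$$
Summation over $n\in\mathcal N$ proves (3.3).

*Step 2: induction on the round.* Let $m_c^t$ be the content of counter $c$ after step $t$. Together with the lemma we prove:

- $\mathsf D_{s_t}=1+e(\mathsf D_{s_t})$, and the other $\mathsf D_s$ vanish;
- $|\mathsf C_c-m_c^t|\le\eta$, and $\mathsf C_c=0$ if counter $c$ underflows at step $t$;
- the gate $\mathsf E$ of the current state and flag is at least $3/4$, and the other gates $\mathsf E$ vanish.

By the initialization or the induction hypothesis, $\mathsf A_{s_t}$ has argument at most $-1/2$ and every other $\mathsf A_s$ has argument $1$. This gives the assertions on $\mathsf A$ and $\mathsf D$.

Let $m\ge-1$ be the content of counter $c$ after the addition at step $t$, before any reset. Then $|\mathsf G_c-m-2|\le3\eta$.

If $m=-1$, then $\mathsf C_c=\mathsf V_c'=0$ and $|\Phi_c-1|\le7\eta$.

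If $m\ge0$, then $\mathsf V_c,\mathsf V_c'>0$ and $|\Phi_c|\le2\eta$. In this case $\mathsf C_c=0$ forces $m=0$. If instead $\mathsf C_c>0$, consider the interval $I$ containing $t$. Just before $I$ the gate and the counter agree exactly, since both are zero or both have the initial value. No underflow of $c$ occurs in $I$ up to round $t$. So $\mathsf C_c^t-m_c^t$ is a signed sum of errors from $\mathcal N$, and (3.3) bounds it by $\eta$.

Finally, the gate $\mathsf E$ of the current state and flag has argument at least $1-14\eta$. The others have argument at most $-1+16\eta$. This completes the induction. ∎

## IV. Construction of the data

**Convention IV.1.** From now on $\lambda>0$ is a rational number, sufficiently small in terms of the machine and $\varepsilon$. Constants in $O(\cdot)$ depend only on the machine, and not on $\lambda$, $\nu$, $N$ or the time index. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. We put
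$$\kappa=\lambda^4,\qquad\omega=\lambda^{4\nu+20},\qquad\sigma_t=\omega\kappa^{(t+1)q},\qquad H_t=\lambda^{2\nu+8t+9}.$$

Append to round $t$ two further gates $\mathsf R_{2t},\mathsf R_{2t+1}$. They form the *amplifier*, which will be switched on by halting. Put
$$J=(q+2)(q+1),\qquad Q=3J+15,\qquad P=2^{q+3}Q .$$
For $t\ge-1$, *block* $t$ is the set of times $(t+1)P\le k<(t+2)P$. The $q+2$ gates of round $t\ge0$ are placed, in order, at the times
$$(t+1)P+2^aQ,\qquad a=0,\dots,q+1.$$
We call these times *sites* and identify gates with their sites. The amplifier occupies positions $P/8$ and $P/4$ of its block.

The differences $(2^a-2^{a'})Q$, $a\ne a'$, are distinct modulo $P$. Hence exactly $J$ distances $d_1,\dots,d_J$ in $(0,P)$ occur between sites, and each determines the pair of sites up to a shift by a multiple of $P$. This standard use of a Sidon set lets us place a periodic matrix inside a Toeplitz matrix.

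We next define a symmetric matrix $K$ and a vector $\ell$, both indexed by the sites. Let $\tilde W_{nl}=\kappa^{n-l}W_{nl}$. The linear system
$$\delta_n+\sum_l\tilde W_{ln}^2\delta_l=1$$
has a $q$-periodic rational solution with $\delta_n\in[\frac12,1]$, by diagonal dominance. With $\Delta=\operatorname{diag}(\delta_n)$, set on the network gates
$$K=(I-\tilde W)^\top\Delta(I-\tilde W),\qquad\ell=\omega(I-\tilde W)^\top\Delta\,(\kappa^no_n)_n .$$
Then $K_{nn}=1$, $K_{nl}=O(\kappa^{|n-l|})$, and $K_{nl}=0$ for $|n-l|\ge q$.

For the amplifier let $\Lambda=1+\lambda^6$, let $n_t$ be the number of the gate $\mathsf A^t_{s_*}$, and set
$$K(\mathsf R_j,\mathsf R_j)=1,\qquad K(\mathsf R_j,\mathsf R_{j+1})=-\frac{\lambda^3}\Lambda,\qquad K(\mathsf R_{2t},\mathsf A^t_{s_*})=\frac{2\kappa^{(t+1)q-n_t}}\Lambda,$$
$$\ell(\mathsf R_{2t})=\frac{\sigma_t}\Lambda,\qquad\ell(\mathsf R_{2t+1})=-\frac{\kappa\sigma_t}\Lambda .$$
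All entries not determined by these rules and symmetry are zero.

The matrix $K$ is $P$-periodic, does not depend on $\nu$, and vanishes at distances $P$ or more. Let $K_j$ be its entry at distance $d_j$. The two entries linking amplifier gates, at distances $P/8$ and $7P/8$, are $-\lambda^3/\Lambda$. All other $K_j$ are $O(\lambda^4)$.

Put $B=2+2(J+1)\lambda^2$ and
$$(b_j,\iota_j)=\begin{cases}(BK_j/(2\lambda),\,0)&\text{if }K_j\ge0,\\(B|K_j|/\lambda,\,1)&\text{if }K_j<0.\end{cases}$$
Since $b_j=O(\lambda^2)$, Lagrange's four square theorem provides rationals $a_1,\dots,a_4\ge0$ with $\sum a_j^2=\lambda^2-\sum b_j^2$. Define
$$v(z)=1+\sum_{j=1}^J\big(\lambda z^{3j}+b_jz^{3j+d_j+\iota_j}\big)+\sum_{j=1}^4a_jz^{3(J+j)},\qquad w(z)=(1-z)v(z).$$
As $d_j\le P-Q$, the degree of $w$ is less than $P$.

**Lemma IV.2.** *For a sequence $\mu$ let $\Gamma_{kl}=\sum_{i\ge0}w_{k-i}\mu_iw_{l-i}$. If $k,l$ are sites, then*
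$$\Gamma_{kl}=BK_{kl}(1+\theta_{kl}),\qquad|\theta_{kl}|\le\sup_{i>k-P}|\mu_i-1| .$$

**Proof.** Sites are multiples of $Q$ and exceed $\deg w$. So the sum runs over all pairs of coefficients of $w$ at distance $|k-l|$, and the two indices in a pair are congruent modulo $Q$.

For $k=l$ we have $\sum w_d^2=2\sum v_d^2=B$. For $k\ne l$, both coefficients of a nonzero pair must come from the same $j\le J$, and their distance is $d_j$. If $\iota_j=0$ the pairs are $(\lambda,b_j)$ and $(-\lambda,-b_j)$. If $\iota_j=1$ the only pair is $(-\lambda,b_j)$.

In every case the products have a common sign and sum to $BK_{kl}$. So $\Gamma_{kl}$ is $BK_{kl}$ times an average of values $\mu_i$ with $k-P<i\le k$. If $K_{kl}=0$ we set $\theta_{kl}=0$. ∎

The data are
$$u=1/w,\qquad\bar h=v+\chi,\qquad y=u*\bar h,$$
where
$$\chi_k=\begin{cases}-B\ell_k&\text{if $k$ is a site},\\H_t&\text{if $k\ge1$ is any other time in block }t,\end{cases}\qquad\chi_0=-\sum_{k\ge1}\chi_k .$$

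**Proof of Theorem II.3(a).** The input does not depend on $\nu$. From block $1$ on, passing to the next block multiplies $\chi$ by $\kappa^q$ at sites and by $\lambda^8$ elsewhere. Hence $\bar h$ is rational, of bounded degree, and computable from $\nu$.

The Neumann series for $v^{-1}=1/v$ gives
$$(v^{-1})_0=1,\qquad\sum_{d\ge1}2^d|(v^{-1})_d|=O(\lambda).\tag{4.1}$$
The $u_i$ are the partial sums of $v^{-1}$, so $u_i=1+O(\lambda)$.

In block $t$ we have $\chi_k=O(H_t)$, which gives the bound on $\bar h$. Since $\sum_k\chi_k=0$, the partial sums of $\chi$ are also $O(H_t)$ in block $t$. As $u*v$ is the unit step, the sequence $y_i-1$ is the convolution of these partial sums with $v^{-1}$. Therefore
$$y_i-1=O(\lambda^{2\nu+1}2^{-i}).\tag{4.2}$$
This proves (a). ∎

## V. Relaxed version of Problem II.1

Since $w=1/u$, the relations (2.1) can be solved for $h$ in terms of the gradient:
$$r_i=\sum_dw_dg_{i+d},\qquad\mu_i=\frac{y_i}{1-r_i},\qquad h=w*\mu=\bar h+\Gamma g.\tag{5.1}$$
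The last equality follows from $\mu_i=y_i+\mu_ir_i$. We use these formulas on the infinite horizon, and impose the sign constraint on $h$ only at the sites.

**Problem V.1.** Find $g\ge0$, supported on the sites, such that the sequence $h$ in (5.1) satisfies $h_k\ge0$ and $h_kg_k=0$ at every site $k$.

Write $T=T(\nu)$. We look for a solution of the form
$$g(\text{network gate }n)=\omega\kappa^nx_n,\qquad g(\mathsf R_{2T+j})=\sigma_T\lambda^{3j}Z_j\quad(j\ge0),\tag{5.2}$$
with $g=0$ on the amplifier before round $T$. If $T=\infty$, the variables $Z_j$ are absent.

Let $\mathcal K$ be the set of $(x,Z)$ such that $0\le x_n\le L(\nu+t)$ in round $t$, all $|\xi_n|\le L$, and all $Z_j\in[\frac12,2]$. It is convex and compact in the product topology. It is nonempty by Lemma III.1.

On $\mathcal K$ we have
$$g=O(\lambda^3H_{t+1})\quad\text{at the network gates of round }t,\tag{5.3}$$
and $g=O(\omega\lambda^{6t})$ at the amplifier gates of round $t$. With (4.2) this gives
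$$\mu_i-1=O(\lambda^{2\nu+1}2^{-i}).\tag{5.4}$$

**Proposition V.2.** *Problem V.1 has a solution $g^\circ$ of the form (5.2) with $(x,Z)\in\mathcal K$. The corresponding $h^\circ$ is positive at the site $\mathsf A_s^t$ if and only if $s=s_t$.*

**Proof.** We define a map on $\mathcal K$. Given $(x,Z)$, compute $g$, $\mu$ and the numbers $\theta$ of Lemma IV.2. By (5.4), $\theta_{kl}=O(\lambda^{2\nu+1}2^{-t})$ for $k$ in round $t$.

For a network gate $n$ put
$$\alpha_n=-\sum_{l\text{ in the network}}K_{nl}\theta_{nl}\kappa^{l-n}x_l .$$
Then $\alpha_n=O(\lambda^{2\nu+1}2^{-t}(\nu+t))$ in round $t$, so $\sum|\alpha_n|=O(\lambda)$. Define $e_n$ by (3.2), using the residuals of $x$. Then $e_n=O(\lambda)$. Let $x'$ be the run with these errors.

If $T<\infty$, put for $k=\mathsf R_{2T+j}$
$$\beta_j=\frac{\Lambda}{\sigma_T\lambda^{3j}}\Big(\ell_k-\sum_{l\text{ in the amplifier}}K_{kl}\theta_{kl}g_l\Big).$$
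The contribution of $\ell_k$ is $\lambda^{(4q-6)i}$ for $j=2i$, and $-\lambda^{1+(4q-6)i}$ for $j=2i+1$. The contribution of the sum is $O(\max_l|\theta_{kl}|)$. Hence $|\beta_0-1|+\sum_{j\ge1}|\beta_j|=O(\lambda)$. Define
$$Z'_{-1}=0,\qquad Z'_j-Z'_{j-1}=\sum_{i\ge j}\lambda^{6(i-j)}\beta_i .$$
Then $Z_j'=1+O(\lambda)$ for $j\ge0$.

By Lemma III.1, $(x',Z')\in\mathcal K$. Each $x'_n$ depends continuously on finitely many coordinates, and the series defining $Z'_j$ converge uniformly. The Schauder–Tychonoff theorem therefore gives a fixed point, and Lemma III.2 applies to it. In particular $\mathsf A^t_{s_*}\ge3/4$ for $t<T$, and $\mathsf A^t_{s_*}=0$ for $t\ge T$.

It remains to check the conditions of Problem V.1. At a site $k$ we have
$$h_k/B=\sum_lK_{kl}(1+\theta_{kl})g_l-\ell_k.$$

*Network gates.* At gate $n$, the network terms together with $-\ell$ add up to
$$\omega\kappa^n\Big(\delta_n\xi_n-\sum_{l>n}\kappa^{2(l-n)}W_{ln}\delta_l\xi_l-\alpha_n\Big)=\omega\kappa^n\delta_n(x_n-\pi_n-e_n).$$
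By (3.1) this is nonnegative, and it vanishes if $x_n>0$. The amplifier adds a term only at $\mathsf A^t_{s_*}$ with $t\ge T$. That term is positive, and $x_n=0$ there. Together with Lemma III.2, this also proves the last assertion of the proposition.

*Amplifier before round $T$.* Here $g=0$. At $\mathsf R_{2t}$ we have
$$\Lambda h/B=\sigma_t\big(2(1+\theta)\mathsf A^t_{s_*}-1\big)>0.$$
At $\mathsf R_{2t+1}$ we have $\Lambda h/B\ge\kappa\sigma_t-4\lambda^3\sigma_{t+1}>0$.

*Amplifier from round $T$ on.* At $\mathsf R_{2T+j}$, with $Z_{-1}=0$,
$$\Lambda h/B=\sigma_T\lambda^{3j}\big((Z_j-Z_{j-1})-\lambda^6(Z_{j+1}-Z_j)-\beta_j\big)=0.$$
This completes the verification. ∎

Away from the sites, $h^\circ$ is kept positive by the margin $H_t$, which shrinks by the factor $\lambda^8$ per round. Once switched on, the amplifier shrinks only by $\lambda^6$ per round, so it eventually exhausts the margin. The exponents were chosen to make this happen abruptly.

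Let $j_*$ be the index with $d_{j_*}=7P/8$, and put
$$t_*=\nu+(2q-3)T+2q+4,\qquad k_0=(t_*+1)P,\qquad k_*=k_0+3j_*+1.\tag{5.5}$$
These numbers are infinite if $T=\infty$. Define also
$$X^\circ_i=\sum_{k\le i}h_k^\circ,\qquad\zeta^\circ_i=g^\circ_i-g^\circ_{i+1},\qquad f^\circ=X^\circ-\zeta^\circ .$$
Since $X^\circ=v*\mu$, we have $X_i^\circ\to v(1)$. We write $\mathbf 1_k$ for the unit impulse at time $k$.

**Lemma V.3.** *(i) We have $h_k^\circ\ge0$ for all $k<k_0$. If $k$ is not a site and lies in a block $t<t_*$, then $h^\circ_k\ge H_t/2$.*

*(ii) If $T<\infty$, there is $S\asymp H_{t_*}/\lambda$, $S>0$, such that on $\{i\ge k_0-1\}$ both $X^\circ$ and $f^\circ$ are within $\ell^1$ distance $O(\lambda S)$ of*
$$v(1)+S(\mathbf 1_{k_*}-\mathbf 1_{k_*-1}).$$

**Proof.** If $T=\infty$, then (5.1) and (5.3) give $h^\circ_k=\bar h_k+O(\lambda^3H_t)$ in block $t$. With Proposition V.2 this proves (i).

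Let $T<\infty$. Put $\gamma_t=g^\circ(\mathsf R_{2t})$, with $\gamma_t=0$ for $t<T$. Comparing exponents in (5.2) gives
$$\lambda^2\gamma_{t-1}\asymp\lambda^{2(t_*-t)-1}H_t\qquad(t>T).\tag{5.6}$$
Consequently $\gamma_t=O(\lambda^{2(t_*-t)+3}H_t)$ for all $t$. Also $g^\circ(\mathsf R_{2t+1})=O(\lambda^3\gamma_t)$.

Let $k$ lie in block $t$. Only sites $l$ of rounds $t-1$, $t$, $t+1$ contribute to $(\Gamma g^\circ)_k$, and $\Gamma_{kl}=O(1)$.

If $l$ is in round $t-1$, then $k-l\ge3P/4$. Put $d_*=7P/8+3j_*+1$. The coefficients $w_d$ with $d\ge3P/4$ are $O(\lambda^3)$, except for
$$w_{d_*}=-w_{d_*+1}=b_{j_*}\asymp\lambda^2 .$$
Moreover $w_0=1$, $w_1=-1$, and all other coefficients are $O(\lambda)$. For such $l$ it follows that
$$\Gamma_{kl}=w_{k-l}-w_{k-l+1}+O(\lambda^3)=O(\lambda^2).\tag{5.7}$$

Now take for $l$ the site of $\mathsf R_{2t-2}$. Collecting the estimates, we get
$$h^\circ_k=\bar h_k+\Gamma_{kl}\gamma_{t-1}+O\big((\lambda^3+\lambda^{2(t_*-t)+2})H_t\big),$$
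where the middle term is absent for $t\le T$.

For $t<t_*$ this reads $h_k^\circ=\bar h_k+O(\lambda H_t)$. With Proposition V.2 we obtain (i).

Put $S=b_{j_*}\gamma_{t_*-1}$. By (5.6), $S\asymp H_{t_*}/\lambda$. For $t=t_*$ we have $l+d_*=k_*$, so by (5.7)
$$h^\circ=S(-\mathbf 1_{k_*-1}+2\cdot\mathbf 1_{k_*}-\mathbf 1_{k_*+1})+O(\lambda S)\quad\text{on block }t_* .$$
In a block $t>t_*$ we have $h^\circ_k=O(\lambda^{6(t-t_*)}S)$. The assertion on $X^\circ$ now follows from $X_i^\circ=v(1)-\sum_{k>i}h_k^\circ$. It carries over to $f^\circ$, because $\sum_{k\ge k_0-1}g^\circ_k=O(\lambda^3H_{t_*})$. ∎

## VI. Asymptotics

We return to Problem II.1 and treat it as a small perturbation of isotonic regression. Let $X^N$ be the vector of partial sums of $\hat h^N$, and let $g^N$ be the gradient at $\hat h^N$. All norms in this section are $\ell^1$ norms.

**Lemma VI.1.** *Let $h',g'$ be nonnegative sequences with $h_k'g_k'=0$ for all $k$, $g_0'=0$ and $g'_k\to0$. Let $X'$ be the partial sums of $h'$, and $\zeta_i'=g_i'-g'_{i+1}$. Suppose that*
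$$\|X'-X^\circ\|+\|\zeta'-\zeta^\circ\|\le\rho,\qquad0<\rho\le\lambda^2 .$$
*Then for all large $N$ there is a vector $f^N$ such that*
$$g^N_k=\sum_{i=k}^N(X^N_i-f_i^N),\qquad\|f^N-f^\circ\|=O(\lambda\rho),\qquad\|X^N-X^\circ\|=O(\rho),$$
*where the last two norms are taken on $\{0,\dots,N\}$.*

**Proof.** For $\|\zeta\|\le2\lambda$ define
$$\mu(\zeta)_i=\frac{y_i}{1-\sum_dv_d\zeta_{i+d}},\qquad\Psi(\zeta)=v*\mu(\zeta)-\zeta .$$
We have $\|\zeta^\circ\|\le\lambda$, and $\Psi(\zeta^\circ)=f^\circ$ by (5.1).

Let $V$ be the operator of convolution with $v$. Then
$$\Psi(\zeta)-\Psi(\tilde\zeta)=(VMV^\top-I)(\zeta-\tilde\zeta),$$
where $M$ is diagonal with entries $\mu(\zeta)_i\mu(\tilde\zeta)_i/y_i=1+O(\lambda)$. Both $V-I$ and $V^\top-I$ have operator norm $O(\lambda)$. So $\Psi$ has Lipschitz constant $O(\lambda)$.

On vectors supported in $\{0,\dots,N\}$, let $\Theta(\zeta)=(\Pi-I)\Psi(\zeta)$, with $\Psi(\zeta)$ restricted to the same set. Since $\Pi$ is nonexpansive, $\Theta$ has Lipschitz constant at most $1/2$.

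Let $\zeta''$ be the restriction of $\zeta'$ to $\{0,\dots,N\}$, with its last entry replaced by $g_N'$. Its tail sums are the $g'_k$, so (2.2) gives
$$(\Pi-I)(X'-\zeta'')=\zeta''.$$
Let $\zeta^{\circ,N}$ be the truncation of $\zeta^\circ$. As $N\to\infty$, the vector $\Psi(\zeta^{\circ,N})$ is within $o(1)$ of $f^\circ$, and hence within $\rho+o(1)$ of $X'-\zeta''$. Therefore, for large $N$,
$$\|\Theta(\zeta^{\circ,N})-\zeta^{\circ,N}\|\le3\rho+o(1)\le4\rho .$$
By the contraction principle, $\Theta$ has a fixed point $\zeta$ within distance $8\rho$ of $\zeta^{\circ,N}$.

Put $f^N=\Psi(\zeta)$ and $X=f^N+\zeta$ on $\{0,\dots,N\}$. Then $X=\Pi f^N=v*\mu(\zeta)$ is nondecreasing, with $X_0>0$. Its increments $h=w*\mu(\zeta)$ are nonnegative and satisfy $u*h=\mu(\zeta)$.

With $g_k=\sum_{i=k}^N\zeta_i$ we have $1-y_i/\mu(\zeta)_i=\sum_dw_dg_{i+d}$. So $g$ is the gradient (2.1) at $h$. By (2.2) the Kuhn–Tucker conditions hold, and thus $h=\hat h^N$. The two estimates follow from the Lipschitz bound on $\Psi$. ∎

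**Proof of Theorem II.3(c).** Let $T=\infty$. By Lemma V.3, $h^\circ$ is nonnegative and has infinite order. It is summable, with sum $v(1)$. Lemma VI.1 applies with $h'=h^\circ$, $g'=g^\circ$ and arbitrarily small $\rho$. Hence $\hat h^N\to h^\circ$ in $\ell^1$.

The Skolem–Mahler–Lech theorem [15] states that the zero set of a real linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions. If $h^\circ$ is rational, Proposition V.2 then shows that each set $\{t:s_t=s\}$ is eventually periodic. So $(s_t)$ is eventually periodic. ∎

**Proof of Theorem II.3(b).** Let $T<\infty$. By (5.5), $k_*$ has the form $P\nu+P'T+P''$. We show that $\operatorname{ord}\hat h^N=k_*$ for large $N$.

*Step 1: approximation.* Obtain $h'$ from $h^\circ$ by adding $\sum_{k\ge k_0}h^\circ_k$ to the coefficient at $k_0-1$ and deleting all later coefficients. Obtain $g'$ from $g^\circ$ by deleting the entries from $k_0$ on.

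The time $k_0-1$ is not a site, and $S\asymp\lambda^7H_{t_*-1}$. Lemma V.3 therefore shows that $h'\ge0$, and that Lemma VI.1 applies with $\rho\asymp S$. For large $N$ we obtain
$$\hat h^N_{k_0-1}\ge H_{t_*-1}/2-O(S)>0.\tag{6.1}$$

Put $E_i=X_i^N-v(1)$ and $\phi_i=f_i^N-v(1)$. Then $E$ is nondecreasing and $g_k^N=\sum_{i=k}^N(E_i-\phi_i)$. Since $\lambda$ is small, the two lemmas also give
$$\|\phi-S(\mathbf 1_{k_*}-\mathbf 1_{k_*-1})\|\le S/10\quad\text{on }\{k_0-1,\dots,N\}.\tag{6.2}$$

Let $k$ be the first index after $k_*$ with $\hat h_k^N>0$, or $k=N+1$ if there is none. In both cases $g_k^N=0$, and $E$ is constant on $\{k_*,\dots,k-1\}$. From $g^N_{k_*}\ge0$ and (6.2) we get $(k-k_*)E_{k_*}\ge0.9S$, and so
$$E_{k_*}\ge0.9\,S/N.\tag{6.3}$$

*Step 2: all coefficients after $k_*$ vanish.* Suppose $k\le N$. Then $g_k^N=0$ and (6.2) give $(N+1-k)E_{k_*}\le S/10$. By (6.3), $k>N/2$.

The fitted output $\mu=v^{-1}*X^N$ satisfies $\mu_i=v(1)u_i+(v^{-1}*E)_i$. By (4.1), $v(1)u_i=1+O(2^{-i})$. Moreover $0\le E_j\le E_i$ for $k_*\le j\le i$, and $E_j=O(1)$ for $j<k_*$. Using (4.1) and (4.2), we find for $k\le i\le N$
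$$\mu_i-y_i\ge\tfrac12E_i-O(2^{k_*-i})\ge0.45\,S/N-O(2^{k_*-N/2}).$$
Since $S$ and $k_*$ do not depend on $N$, this is positive for large $N$. Then $r_i>0$ for $k\le i\le N$, and (2.1) gives $g_k^N>0$, a contradiction.

*Step 3: the coefficient at $k_*$ is positive.* Suppose it vanishes, and let $j$ be the last index with $\hat h^N_j>0$. By (6.1) and Step 2, $k_0-1\le j<k_*$. We have $g^N_j=0$, and $E_i=E_{k_*}>0$ for $j\le i\le k_*$. Hence, by (6.2),
$$g^N_{k_*}=\sum_{i=j}^{k_*-1}(\phi_i-E_i)\le-0.9\,S<0 .$$
This contradicts the Kuhn–Tucker conditions. Therefore $\operatorname{ord}\hat h^N=k_*$. ∎
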